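\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bflam}{\boldsymbol{\lambda}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sobfn}{\xi^{SUR}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{An Upcrossing Proof of Convergence for MM Algorithms with Nonsmooth Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression estimates are often computed by majorization-minimization
(MM). Schifano, Strawderman and Wells showed that, for a convex data fidelity
function and a folded concave penalty, the MM iterates converge to a stationary
point when the stationary points are finite in number and the surrogate is a
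strict majorizer with a unique minimizer. Their proof, like later proofs of such
results, depends on three facts: limit points are fixed points, successive
differences tend to zero, and the set of limit points is connected.

We give a short, self-contained proof that uses none of these facts. Each step
across a coordinate hyperplane containing no stationary point lowers the
objective by at least a fixed amount. Such a hyperplane is therefore crossed only
finitely often, and every coordinate converges. The same proof shows that either
of the two conditions on the surrogate is sufficient, and that the set of
stationary points may be countable.
\end{abstract}

\section{Introduction}

Penalties that are singular at the origin, such as the lasso \citep{tibs}, SCAD
\citep{FanLi} and MCP \citep{mcp}, lead to objective functions that are nonsmooth
and often nonconvex. An MM algorithm replaces such an objective by a sequence of
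more tractable upper bounds. The objective values then decrease by construction,
but the iterates need not converge. The main result of
\citet[][Theorem 2.1]{ssw}, hereafter SSW, gives conditions under which they do,
for a class of problems that includes all three penalties.

SSW obtain their theorem from the convergence theories of \citet{Zangwill} and
\citet{Meyer}; related results for the EM algorithm are due to \citet{Wu} and
\citet{vaida}. Written out in full, the classical argument has three stages:
\begin{enumerate}
\item[(a)] every limit point of the iterates is a fixed point of the algorithm;
\item[(b)] the distance between successive iterates tends to zero;
\item[(c)] a bounded sequence with property (b) has a connected set of limit
points \citep{Ostrowski}, and hence converges if that set is finite.
\end{enumerate}
The shortest treatment of (a) known to us is that of
\citet[][Theorem 1 and Corollary 1]{rhl}. It shows that the iterates approach the
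set of stationary points, leaving (b) and (c) to be supplied. The survey of
\citet[][Propositions 2.3--2.7]{lwlz} goes through all three stages. Proofs based
on the Kurdyka--\L{}ojasiewicz inequality \citep[e.g.,][]{kzl} take another route,
under hypotheses that SSW do not impose.

In this paper, (a)--(c) are replaced by one application of the fact that a
positive continuous function on a compact set is bounded away from zero. The set
consists of the possible MM steps across a given hyperplane, and the function is
the decrease in the objective. This gives convergence directly, without
extracting a subsequence, and stationarity is then needed only at the limit.
Beyond calculus and elementary compactness, the only result we quote is that a
finite convex function on an open convex subset of $\Real^p$ is locally Lipschitz
\citep[][Theorem 10.4]{Rock}.

The ingredients have clear precedents. Closedness of the algorithmic map comes
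from \citet{Zangwill} and strict monotonicity from \citet{Meyer}. First-order
tangency of the surrogate is the usual link between fixed and stationary points
\citep[e.g.,][condition (A3)]{rhl}. Counting upcrossings is the device used for
martingales by \citet{Doob}, and \citet{bt} charge upcrossings of the gradient
norm to decreases in the objective. The usual proof of (c) also considers a
sequence that repeatedly crosses a gap. Our contribution is to apply the count to
single steps in the coordinates of the iterates, which makes the three
intermediate results unnecessary.

Section \ref{sec:conv} sets up the problem and states the theorem. Section
\ref{sec:alg} applies it to two algorithms, and Section \ref{sec:disc} compares
the argument with the classical one. The proofs appear in the Appendix.

\section{Convergence of MM algorithms for penalized objectives}
\label{sec:conv}

Let $\cB$ be a nonempty open convex subset of $\Real^p$, and write $\|\cdot\|$ for
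the Euclidean norm. In the notation of SSW, the objective function is
\begin{equation}
\label{objective}
\xi(\bfbeta) = g(\bfbeta) + p(\bfbeta;\bflam) + \lambda\varepsilon\|\bfbeta\|^2,
\qquad
p(\bfbeta;\bflam) = \sum_{j=1}^p \tilde p_j(|\beta_j|),
\end{equation}
where $\bfbeta\in\cB$, $\lambda>0$ and $\varepsilon\geq 0$. The dependence of
$\tilde p_j$ on the tuning parameters $\bflam$ is suppressed. Each scalar penalty
satisfies the following condition, in which $\tilde p_j'(0)$ is the right
derivative:
\begin{itemize}
\item[(P1)] $\tilde p_j$ is concave and continuously differentiable on
$[0,\infty)$, with $\tilde p_j(0)=0$ and $\tilde p_j'\geq 0$.
\end{itemize}
SSW also require $\tilde p_j'(0)>0$ and $\tilde p_j(r)>0$ for $r>0$. We do not, so
unpenalized coefficients such as an intercept are allowed.

A function $f:\cB\to\Real$ is \emph{coercive} if
$\{\bfbeta\in\cB: f(\bfbeta)\leq c\}$ is compact for every real $c$. A point
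$\bfalpha\in\cB$ is \emph{stationary} for $\xi$ if
\begin{equation}
\label{stationary}
\liminf_{\bfbeta\to\bfalpha}
\frac{\xi(\bfbeta)-\xi(\bfalpha)}{\|\bfbeta-\bfalpha\|}\geq 0,
\end{equation}
and $\cS$ denotes the set of such points. A surrogate $\sobfn$ \emph{majorizes}
$\xi$ if $\sobfn(\bfbeta,\bfalpha)\geq\xi(\bfbeta)$ on $\cB\times\cB$, with
equality when $\bfbeta=\bfalpha$. Let $M(\bfalpha)$ be the set of minimizers of
$\sobfn(\cdot,\bfalpha)$ over $\cB$. An \emph{MM sequence} starts from any
$\bfbeta^{(0)}\in\cB$ and satisfies $\bfbeta^{(n+1)}\in M(\bfbeta^{(n)})$ for
$n\geq 0$.

The following theorem is proved in Appendix \ref{app:main}.

\begin{thm}
\label{thm:main}
Suppose that $g$ is convex and coercive on $\cB$ and that (P1) holds. Let
$h:\cB\times\cB\to[0,\infty)$ be continuous, differentiable in its first argument,
and such that $h(\bfalpha,\bfalpha)=0$ for all $\bfalpha$. Put
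\begin{align*}
q(\bfbeta,\bfalpha;\bflam) &= \sum_{j=1}^p
\left[\tilde p_j(|\alpha_j|)+\tilde p_j'(|\alpha_j|)(|\beta_j|-|\alpha_j|)\right],\\
\psi(\bfbeta,\bfalpha) &= h(\bfbeta,\bfalpha)+q(\bfbeta,\bfalpha;\bflam)
-p(\bfbeta;\bflam),\\
\sobfn(\bfbeta,\bfalpha) &= \xi(\bfbeta)+\psi(\bfbeta,\bfalpha).
\end{align*}
Then:
\begin{itemize}
\item[(i)] $\xi$ is coercive and locally Lipschitz;
\item[(ii)] $q(\bfbeta,\bfalpha;\bflam)\geq p(\bfbeta;\bflam)$, with equality if
$\bfbeta=\bfalpha$ or if every $\tilde p_j$ is linear;
\item[(iii)] $\sobfn$ majorizes $\xi$, and $M(\bfalpha)$ is nonempty for every
$\bfalpha$. If $\cS$ is finite or countable, then every MM sequence converges to a
point of $\cS$, provided that at least one of the following holds:
\begin{itemize}
\item[(C1)] $\psi(\bfbeta,\bfalpha)>0$ whenever $\bfbeta\neq\bfalpha$;
\item[(C2)] $M(\bfalpha)$ is a single point for every $\bfalpha$.
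\end{itemize}
\end{itemize}
\end{thm}

Since $h$ and $q-p$ are nonnegative, (C1) says that at least one of them is
positive at each pair $\bfbeta\neq\bfalpha$. Theorem 2.1 of SSW is thus the special
case in which (C1) and (C2) both hold, $\cS$ is finite, every $\tilde p_j'(0)$ is
positive, and $h$ is continuously differentiable in $\bfbeta$. As there, $g$ need
not be differentiable and the surrogate need not be convex.

\begin{remark}
No strength is lost through the choice of \eqref{stationary}. It implies that all
lower directional derivatives of $\xi$ at $\bfalpha$ are nonnegative, and hence
that $\bfalpha$ is stationary in the sense of \citet{Clarke}. Replacing $\cS$ by a
larger set strengthens the hypothesis of (iii) and weakens its conclusion, so the
theorem holds under those definitions as well.
\end{remark}

\begin{remark}
Condition R1 of SSW describes coercivity using only the levels $c$ that the
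function attains. For convex $g$ on $\Real^p$, the two descriptions agree. On a
proper subset, the hypothesis on $g$ must be read as including all levels, since
(i) is otherwise false: with $\cB=(0,2)$, $g(\beta)=(\beta-1)^2$, penalty
$2|\beta|$ and $\varepsilon=0$, one has $\xi(\beta)=\beta^2+1$. The convergence
argument itself needs only that
$\{\bfbeta\in\cB:\xi(\bfbeta)\leq\xi(\bfbeta^{(0)})\}$ be compact.
\end{remark}

\begin{remark}
Conditions (C1) and (C2) cannot both be dropped. Take $\cB=\Real$, $h=0$,
$\varepsilon=0$, the MCP penalty $\tilde p_1'(r)=(1-r/3)_+$, and
$g(\beta)=(|\beta|-3)_+^2$. Then $\cS=\{-3,0,3\}$. The surrogate at $\pm 3$ is $g$
plus a constant, so $M(\pm3)=[-3,3]$ and $3,-3,3,\ldots$ is an MM sequence.
\end{remark}

\section{Local linear approximation and soft thresholding}
\label{sec:alg}

The choice $h=0$ gives the local linear approximation (LLA) algorithm of
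\citet{zouli}. On $\Real^p$, this algorithm never satisfies (C1), because
$\psi(-\bfalpha,\bfalpha)=0$. Its convergence for SCAD and MCP is left unresolved
in Remark 3.1 and Section 3.2 of SSW. Condition (C2) covers it, and also covers the
single-update form of their iterated soft-thresholding algorithm, MIST. Both cases
are proved in Appendix \ref{app:cor}.

\begin{cor}
\label{cor:alg}
Suppose that $g$ is convex and coercive, (P1) holds, and $\cS$ is finite or
countable. Then each of the following iterations converges to a point of $\cS$
from any starting value.
\begin{enumerate}
\item The LLA algorithm, if $g$ is strictly convex or $\varepsilon>0$.
\item The MIST iteration
\begin{equation}
\label{mist}
\beta_j^{(n+1)}=\frac{1}{1+\varpi\lambda\varepsilon}\,
s\!\left(\beta_j^{(n)}-\frac{\varpi}{2}[\nabla g(\bfbeta^{(n)})]_j,\;
\frac{\varpi}{2}\,\tilde p_j'(|\beta_j^{(n)}|)\right),
\end{equation}
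where $s(u,v)=\mathrm{sign}(u)(|u|-v)_+$, if $\cB=\Real^p$, $g$ has a gradient with
Lipschitz constant $\Lambda$, and $0<\varpi\leq 2/\Lambda$.
\end{enumerate}
\end{cor}

\section{Discussion}
\label{sec:disc}

The classical argument first describes the set of limit points with no assumption
on the size of $\cS$, and uses finiteness only at the end. The saving here comes
from using that assumption first, to choose a hyperplane that misses $\cS$. A
sequence may fail to converge either by jumping between distant points or by
drifting in small steps, and stages (b) and (c) exclude these possibilities
separately. Both require infinitely many crossings of some such hyperplane, so the
single bound \eqref{count} below excludes both.

The weaker hypotheses of Theorem \ref{thm:main} are a by-product. They could also
be reached by the classical route, which has the further merit of describing the
limit points when $\cS$ is uncountable. Neither argument supplies a rate of
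convergence or ensures that the limit is a local minimizer.

\appendix

\section{Appendix}

Section \ref{app:main} contains the entire proof of Theorem \ref{thm:main}.
Section \ref{app:cor} checks its hypotheses for the two algorithms of Section
\ref{sec:alg}.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

The convex function $g(\bfbeta)+\lambda\varepsilon\|\bfbeta\|^2$ is locally
Lipschitz, and the penalty is Lipschitz because
$0\leq\tilde p_j'\leq\tilde p_j'(0)$. Since $\xi\geq g$, each sublevel set of $\xi$
is a closed subset of a compact sublevel set of $g$. This proves (i).

A concave function lies below its tangent lines. Using the tangents at $s$ and at
$r$ gives, for $r,s\geq0$,
\begin{equation}
\label{tangent}
0\leq \tilde p_j(s)+\tilde p_j'(s)(r-s)-\tilde p_j(r)
\leq \bigl[\tilde p_j'(s)-\tilde p_j'(r)\bigr](r-s).
\end{equation}
Setting $r=|\beta_j|$ and $s=|\alpha_j|$ and summing over $j$ proves (ii). Hence
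$\sobfn$ majorizes $\xi$. It is also jointly continuous, so
$\sobfn(\cdot,\bfalpha)$ is coercive and attains its minimum. It remains to prove
convergence.

\medskip
\noindent\emph{Fixed points are stationary.}
As $\bfbeta\to\bfalpha$, \eqref{tangent} and the continuity of $\tilde p_j'$ give
$q-p=o(\|\bfbeta-\bfalpha\|)$. The same estimate holds for $h(\bfbeta,\bfalpha)$,
which is differentiable in $\bfbeta$ and takes its minimum value $0$ at the
interior point $\bfalpha$. If $\bfalpha\in M(\bfalpha)$, then
$\sobfn(\bfbeta,\bfalpha)\geq\xi(\bfalpha)$, and so
\[
\xi(\bfbeta)-\xi(\bfalpha)\geq-\psi(\bfbeta,\bfalpha)=o(\|\bfbeta-\bfalpha\|).
\]
Thus $\bfalpha\in\cS$.

\medskip
\noindent\emph{Every move lowers the objective.}
For $\bfbeta\in M(\bfalpha)$,
\[
\xi(\bfbeta)\leq\sobfn(\bfbeta,\bfalpha)\leq\sobfn(\bfalpha,\bfalpha)=\xi(\bfalpha).
\]
If $\bfbeta\neq\bfalpha$, the first inequality is strict under (C1) and the second
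is strict under (C2). In particular, the iterates stay in the compact set
$K=\{\bfbeta\in\cB:\xi(\bfbeta)\leq\xi(\bfbeta^{(0)})\}$, and each pair
$(\bfbeta^{(n)},\bfbeta^{(n+1)})$ lies in
\[
\Gamma=\bigl\{(\bfalpha,\bfbeta)\in K\times K:\
\sobfn(\bfbeta,\bfalpha)\leq\sobfn(\mathbf b,\bfalpha)
\text{ for all }\mathbf b\in\cB\bigr\}.
\]
This set is compact because $\sobfn$ is continuous.

\medskip
\noindent\emph{Counting upcrossings.}
Fix $j$, and let $t$ be a number that is not the $j$th coordinate of any point of
$\cS$. The compact set
\[
\{(\bfalpha,\bfbeta)\in\Gamma:\ \alpha_j\leq t\leq\beta_j\}
\]
contains no pair with $\bfalpha=\bfbeta$, since that would give a fixed point, hence
a stationary point, with $j$th coordinate $t$. The continuous function
$\xi(\bfalpha)-\xi(\bfbeta)$ is therefore positive on this set, and so is at least
some $\delta>0$ there. As $\xi$ never increases along the sequence,
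\begin{equation}
\label{count}
\#\bigl\{n:\ \beta_j^{(n)}\leq t\leq\beta_j^{(n+1)}\bigr\}
\leq\frac{\xi(\bfbeta^{(0)})-\min_K\xi}{\delta}<\infty.
\end{equation}
If $\liminf_n\beta_j^{(n)}<\limsup_n\beta_j^{(n)}$, then, since $\cS$ is at most
countable, we could choose such a $t$ strictly between these two numbers. The
sequence would pass from below $t$ to above $t$ infinitely often, contradicting
\eqref{count}. Hence every coordinate converges, and
$\bfbeta^{(n)}\to\bfbeta^*$ for some $\bfbeta^*\in K$. Since $\Gamma$ is closed, it
contains $(\bfbeta^*,\bfbeta^*)$. Thus $\bfbeta^*\in M(\bfbeta^*)$, and
$\bfbeta^*\in\cS$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:alg}}
\label{app:cor}

Write $\tau_j=\tilde p_j'(|\alpha_j|)\geq0$. Apart from terms not involving
$\bfbeta$, the surrogate is
\begin{equation}
\label{reduced}
g(\bfbeta)+h(\bfbeta,\bfalpha)+\lambda\varepsilon\|\bfbeta\|^2
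+\sum_{j=1}^p\tau_j|\beta_j|.
\end{equation}
In part 1, $h=0$ and \eqref{reduced} is strictly convex, so (C2) holds and Theorem
\ref{thm:main} applies.

For part 2, take the function used in Theorem 3.4 of SSW,
\[
h(\bfbeta,\bfalpha)=\varpi^{-1}\|\bfbeta-\bfalpha\|^2
-\bigl[g(\bfbeta)-g(\bfalpha)-\nabla g(\bfalpha)^T(\bfbeta-\bfalpha)\bigr].
\]
Integrating $\nabla g$ along the segment from $\bfalpha$ to $\bfbeta$ shows that the
bracket is at most $\frac{\Lambda}{2}\|\bfbeta-\bfalpha\|^2$, so $h\geq0$. Moreover,
$h$ is continuous, differentiable in $\bfbeta$, and zero when $\bfbeta=\bfalpha$.
Put $u_j=\alpha_j-\frac{\varpi}{2}[\nabla g(\bfalpha)]_j$. After multiplication by
$\varpi/2$ and removal of constants, \eqref{reduced} becomes
\[
\sum_{j=1}^p\left[\frac{1+\varpi\lambda\varepsilon}{2}\,\beta_j^2-u_j\beta_j
+\frac{\varpi}{2}\,\tau_j|\beta_j|\right].
\]
The $j$th term has the unique minimizer
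$s(u_j,\varpi\tau_j/2)/(1+\varpi\lambda\varepsilon)$. Hence \eqref{mist} is an MM
sequence, (C2) holds, and Theorem \ref{thm:main} applies. \hfill$\Box$

\end{document}
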